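# Universal alarm systems for adversarial patrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

An alarm system is installed once, whereas targets, values and penetration times keep changing. We ask whether one alarm system, designed from the map alone, can compete with those tailored to each threat. We use the model of Basilico, De Nittis and Gatti: one patroller, an undirected graph with $n$ vertices and unit travel times, and spatially uncertain signals without false positives or missed detections. Any alarm system secures a fraction $1/m$ of the utility of the best tailored system with $m$ signals.

We show that every graph has an alarm system with $O(m\sqrt n\log^3 n)$ signals that secures a fraction $\Omega(1/\log^2 n)$ against all threats. For fixed $\eta>0$, $O(mn^{1/2+\eta})$ signals secure a constant fraction. The exponent $1/2$ is optimal: on some graphs, no system with $\sqrt n/\mathrm{poly}(m,\log n,1/\delta)$ signals secures more than $(1+\delta)/m$. On trees, $O(m\log^3 n)$ signals secure $\Omega(1/\log^2 n)$.

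Finally, we consider threats in which some vertex reaches every target with a factor $1+\varepsilon$ of time to spare. Here $\min\{\sqrt n,1/\varepsilon\}$ replaces $\sqrt n$ in both bounds, up to logarithmic factors. If moreover $\varepsilon\le1/2$, $m\ge\log^2n$ and $\mathrm{poly}(m,\log n,1/\varepsilon)\le M\le n$, the best fraction that $M$ signals guarantee on all graphs is $\Theta(\log M/\log n)$.

*Keywords:* Security Games, Adversarial Patrolling, Alarm Design

## 1. Introduction

In a Patrolling Security Game, a Defender moves a patroller on a graph, and an Attacker who watches the patroller chooses when and where to strike [5]. Basilico, De Nittis and Gatti [1] added an alarm system that detects every attack but locates it only roughly. They showed that the patroller should wait at a well-chosen vertex and answer each signal with a randomized route. They take the alarm system as given and leave its design open. We study a difficulty that any design must face: the system is chosen before the threat is known.

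### 1.1. Motivation scenario

Consider a fair site whose sensors share a limited number of reporting channels. The control room learns which channel fired, but not which sensor. For one particular event, a good wiring groups together pavilions that a guard can inspect in a single run. At the next event, other pavilions matter and the response times differ, so the same wiring may reveal nothing useful. The operator would gladly pay for some extra channels to avoid rewiring. We ask how many are needed.

### 1.2. Alarms and security games

The model of [1] has been extended to missed detections [2] and several patrollers [3], and a variant with several attacks is studied in [4]. In each case both the alarm system and the threat are part of the input. To our knowledge, nobody has asked whether one alarm system can be nearly optimal for all threats on a given graph.

With $n$ signals this is trivial, since the signal can name the attacked vertex. With fewer signals, it should tell the patroller which route to take. The designer, however, does not know which routes will be feasible, or even where they will start.

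### 1.3. Contributions

We compare a fixed alarm system with the best $m$-signal system for each threat, in the single-patroller, unit-edge model of [1]. Our main result is a threshold at $\sqrt n$ signals, up to factors polynomial in $m$ and $\log n$.

Below the threshold, there are graphs on which every alarm system gives almost no useful location information against some threat (Theorem 1). Already for $m=2$, one tailored bit captures the Attacker with certainty, whereas $\Omega(\sqrt n/\log^3n)$ signals fixed in advance cannot guarantee probability above $0.51$. Above the threshold, every graph has an alarm system that loses only a factor $O(\log^2n)$. For fixed $\eta>0$, the loss becomes constant with $O(mn^{1/2+\eta})$ signals (Theorem 2).

The obstruction needs both cycles and nearly tight deadlines. On trees the factor $\sqrt n$ disappears (Theorem 3). For threats with relative slack $\varepsilon$, it can be replaced by $1/\varepsilon$, up to logarithmic factors (Theorem 4). For these threats we also determine the best guarantee up to a constant factor, in the parameter range of Corollary 2. All results concern game values, and we make no claims about running times.

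### 1.4. Paper structure

Section 2 gives the model and our questions. Section 3 treats arbitrary graphs, Section 4 trees, and Section 5 threats with slack. Section 6 discusses related works and the origin of our tools, and Section 7 concludes.

## 2. Problem statement

Section 2.1 recalls the game of [1]. Section 2.2 defines universal alarm systems and gives a criterion for universality.

### 2.1. Game model

Let $G=(V,E)$ be a connected undirected graph with $n\ge4$ vertices. Each edge takes one turn to traverse, and $\omega(u,v)$ denotes distance. We write $\log$ for the binary logarithm.

An *alarm system* $p$ consists of a finite set $S$ of signals and a distribution $p(\cdot\mid t)$ on $S$ for every $t\in V$. A *threat* is a triple $\theta=(T,\pi,d)$. Here $T\subseteq V$ is a nonempty set of targets, $\pi(t)\in(0,1]$ is the value of $t$, and the positive integer $d(t)$ is its penetration time, or deadline.

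A walk starting from $v$ at time $0$ *covers* $t$ if it visits $t$ by time $d(t)$. A set of targets is a *covering set from $v$* if one such walk covers all of them. A *response from $v$* assigns to each signal $s$ a distribution $\sigma_s$ over covering sets from $v$. It stops an attack on $t$ with probability
$$x(t)=\sum_{s\in S}p(s\mid t)\Pr_{Q\sim\sigma_s}[t\in Q].$$
By the stand-still theorem of [1], when every attack raises a signal and there are no false positives, it is optimal to wait at one vertex and respond. The Defender's utility is therefore
$$U(\theta,p)=\max_{v,\sigma}\ \min_{t\in T}\big(1-\pi(t)(1-x(t))\big).$$
Both the placement $v$ and the response may depend on the threat.

**Definition 1 (Slack).** For $\varepsilon\in(0,1]$, a threat is *$\varepsilon$-slack* if some vertex $v$ satisfies $d(t)\ge(1+\varepsilon)\,\omega(v,t)$ for all $t\in T$.

Every covering set is covered by a walk of length at most $n(n-1)$. Hence truncating deadlines at $n^2-1$ changes no covering set, and it also preserves slack. In the proofs of our guarantees we assume $d(t)<n^2$.

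### 2.2. The design questions we pose

Let $U_m(\theta)$ be the maximum of $U(\theta,q)$ over all alarm systems $q$ with at most $m$ signals. In particular, $U_1(\theta)$ is the utility when the Defender learns only that an attack has begun.

**Definition 2 (Universal alarm system).** An alarm system $p$ is *$(m,\rho)$-universal* if $U(\theta,p)\ge\rho\,U_m(\theta)$ for every threat $\theta$ on $G$. Universality for a class of threats is defined in the same way.

**Question 1.** How many signals does a universal alarm system need?

**Question 2.** Do special topologies or looser deadlines reduce this number?

**Question 3.** Once there are enough signals, how large can $\rho$ be?

All our guarantees rest on the following criterion.

**Lemma 1.** *Fix $\theta$, $p$ and $\rho\in(0,1]$. Suppose that for every vertex $v$ there is a vertex $v'$ with the following property: whenever $X$ is a union of $m$ covering sets from $v$, some response to $p$ from $v'$ has $x(t)\ge\rho$ for all $t\in X$. Then $U(\theta,p)\ge\rho\,U_m(\theta)$.*

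*Proof.* Take an optimal $m$-signal system, with its placement $v$, response $\sigma$ and capture probabilities $x^*$. Draw $Q_s\sim\sigma_s$ for each signal and put $X=\bigcup_sQ_s$. Then
$$\Pr[t\in X]\ge\max_s\Pr[t\in Q_s]\ge x^*(t).$$
Averaging over $X$ the responses given by the hypothesis yields a response from $v'$ with $x\ge\rho x^*$. Finally,
$$1-\pi(t)+\pi(t)\rho x^*(t)\ge\rho\big(1-\pi(t)+\pi(t)x^*(t)\big).\qquad\square$$

The Defender can always ignore the signal and choose one of the $m$ covering sets uniformly. Thus every alarm system is $(m,1/m)$-universal, and this is the guarantee to beat.

## 3. Universal alarms on arbitrary graphs

Section 3.1 shows that about $\sqrt n$ signals may be needed to beat the trivial guarantee. Section 3.2 turns vertex orders into alarm systems, and Section 3.3 uses them to match the exponent.

### 3.1. Impossibility result

We state the result with a slack parameter for later use. For unrestricted threats, take $\varepsilon=1/\sqrt n$.

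**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $m,M\ge2$ and $n\ge4$ be integers, let $\delta,\varepsilon\in(0,1]$, and suppose that*
$$M\le \frac{c_0\,\delta^6\min\{\sqrt n,1/\varepsilon\}}{m^4\log^3n}.$$
*Then there is an $n$-vertex graph on which, for every alarm system $p$ with at most $M$ signals, some $\varepsilon$-slack threat $\theta$ satisfies*
$$U_m(\theta)=1,\qquad U_1(\theta)=\frac1m,\qquad U(\theta,p)\le\frac{1+\delta}{m}.$$

Each threat will consist of $m$ shortest paths with a common start, and the Defender must learn which path is under attack. A typical crossing vertex belongs to many such families, and its indices in them are unrelated.

*Proof.* We proceed in steps. Put
$$\lambda=\delta/3,\qquad D=\left\lceil \frac{2m\ln M}{\lambda^2}\right\rceil,\qquad \ell=\left\lceil \frac{Mm\ln m}{\lambda^2}\right\rceil,\qquad w=D\ell .$$

*Lines and labels.* For a slope $a\in\{0,\dots,D-1\}$ and $c\in\{1,\dots,w\}$, the *line* $\Lambda(a,c)$ consists of the *points* $(i,c+ai)$ with $1\le i\le\ell$. There are $Dw$ lines, at most $2w\ell$ points, and exactly $Dw\ell$ incidences.

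Above each point $P$ we place $m$ *nodes* $(P,j)$, $j\in\mathbb Z_m$. Each incidence $P\in\Lambda$ receives a shift $\xi(P,\Lambda)\in\mathbb Z_m$. The *label* of $(P,j)$ on $\Lambda$ is $j+\xi(P,\Lambda)$.

A *decoder* $g$ is a family of maps $g_\Lambda:\{1,\dots,M\}\to\mathbb Z_m$, one for each line. Define
$$N_g(P,j,s)=\big|\{\Lambda\ni P: g_\Lambda(s)=j+\xi(P,\Lambda)\}\big|,\qquad F_g(P)=\frac1m\sum_j\max_sN_g(P,j,s).$$

*Choice of the shifts.* We claim that the shifts can be chosen so that
$$\sum_PF_g(P)\le\frac{1+\delta}{m}\,Dw\ell\qquad\text{for every decoder }g.\tag{1}$$
Choose them independently and uniformly, and fix $g$. If $P$ lies on $D_P$ lines, each $N_g(P,j,s)$ is binomial with parameters $D_P$ and $1/m$. By convexity,
$$\mathbb E\,e^{\lambda F_g(P)}\le\frac1m\sum_j\sum_s\mathbb E\,e^{\lambda N_g(P,j,s)}\le M\exp\big((e^\lambda-1)D_P/m\big).$$
The variables $F_g(P)$ are independent for distinct points, and there are $m^{MDw}$ decoders. Hence
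$$\mathbb E\sum_g\exp\Big(\lambda\sum_PF_g(P)\Big)\le m^{MDw}M^{2w\ell}\exp\big((e^\lambda-1)Dw\ell/m\big).$$
Fix shifts for which the sum over $g$ is at most its expectation. Each term then satisfies the same bound. Taking logarithms and using $e^\lambda-1\le\lambda+\lambda^2$ gives
$$\frac1{Dw\ell}\sum_PF_g(P)\le\frac{M\ln m}{\lambda\ell}+\frac{2\ln M}{\lambda D}+\frac{1+\lambda}{m}\le\frac{1+3\lambda}{m}.$$
This proves (1).

*The graph.* Add a *root* $r_c$ for every $c\in\{1,\dots,w\}$, and assign it the coordinates $(0,c)$. For each line $\Lambda(a,c)$ and each $\kappa\in\mathbb Z_m$, list $r_c$ followed by the $\ell$ nodes with label $\kappa$ on that line, in increasing order of $i$. Join consecutive entries by a new path of $4(D^2+a^2)$ edges, called a *link* of slope $a$. The whole path is *strand $\kappa$* of the line. The $m$ strands of a line meet only at their root.

The graph is connected, because $\Lambda(1,c)$ and $\Lambda(0,c+1)$ share a point. For $c_0\le1$ the hypothesis gives $m,M\le n$. The number of vertices and the length of a strand are therefore at most, respectively,
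$$9mD^4\ell^2=O(M^2m^7\delta^{-12}\log^6n)\qquad\text{and}\qquad 8D^2\ell=O(Mm^3\delta^{-6}\log^3n).$$
For small enough $c_0$, the first quantity is at most $n$ and the second is at most $1/\varepsilon$. Attach leaves to $r_1$ to obtain exactly $n$ vertices.

*A potential.* Fix $\Lambda=\Lambda(a,c)$. To a root or node with coordinates $(i,z)$ assign
$$\Phi=4\big((D^2-a^2)i+2a(z-c)\big).$$
Traversing a link of slope $a'$ forwards, that is, with $i$ increasing, raises $\Phi$ by
$$4(D^2+a'^2)-4(a-a')^2>0.$$
Call the length of a traversed link minus the change in $\Phi$ its *excess*. A forward traversal of slope $a$ has excess $0$, and every other traversal has excess at least $4$.

A shortest path between roots or nodes consists of whole links. Consequently the strands of $\Lambda$ are shortest paths, and $\omega(r_c,u)=\Phi(u)$ for every node $u$ on them.

*The threats.* In the threat $\theta_\Lambda$, the targets are all vertices of the strands of $\Lambda$ except $r_c$. Set $\pi(t)=1$ and $d(t)=\omega(r_c,t)+1$. This threat is $\varepsilon$-slack because strands have length at most $1/\varepsilon$. An alarm system that announces the strand gives $U_m(\theta_\Lambda)=1$.

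Consider the neighbours of $r_c$ on two different strands. Both have deadline $2$. A vertex within distance $2$ of one of them either lies in the interior of the same link or is within distance $1$ of $r_c$. Thus every placement $v$ with $\omega(v,r_c)\ge2$ has utility $0$.

Now let $\omega(v,r_c)\le1$. Suppose that a walk from $v$ covers a node $u$ of $\Lambda$ and later a node $u'$ of $\Lambda$. It reaches $u$ no earlier than $\Phi(u)-1$ and reaches $u'$ no later than $\Phi(u')+1$. Hence
$$\omega(u,u')\le\Phi(u')-\Phi(u)+2.$$
A shortest path from $u$ to $u'$ thus has total excess at most $2$, so it uses only forward links of slope $a$. The only such link leaving a node of $\Lambda$ is the next link of its own strand. Therefore $u$ and $u'$ lie on the same strand.

So a walk from $v$ covers nodes of at most one strand. A uniform attack on the $m\ell$ nodes gives $U_1(\theta_\Lambda)\le1/m$, and following a uniformly random strand from $r_c$ gives equality.

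*Averaging over threats.* Let $p$ use signals in $\{1,\dots,M\}$. Against the uniform attack on the nodes of $\Lambda$, the Defender can do no better than choose one strand $g_\Lambda(s)$ for each signal $s$. For a suitable decoder $g$ we thus have, for all $\Lambda$,
$$U(\theta_\Lambda,p)\le\frac1{m\ell}\sum_{P\in\Lambda}\sum_j\sum_sp\big(s\mid(P,j)\big)\,\mathbf 1\big[g_\Lambda(s)=j+\xi(P,\Lambda)\big].$$
Summing over all lines and applying (1),
$$\sum_\Lambda U(\theta_\Lambda,p)\le\frac1{m\ell}\sum_{P,j,s}p\big(s\mid(P,j)\big)N_g(P,j,s)\le\frac1\ell\sum_PF_g(P)\le\frac{1+\delta}{m}\,Dw.$$
One of the $Dw$ lines gives the required threat. $\square$

### 3.2. From vertex orders to alarm systems

From now on, $k\ge2$ is an integer parameter and
$$L=\lceil\log_kn\rceil.$$
A larger $k$ uses more signals and gives a better guarantee. We begin with a standard expander argument (see [12]).

**Lemma 2.** *For every integer $K\ge1$ there are distributions $\mu_0,\dots,\mu_{n-1}$ on a set $\Sigma$ of size $32K\lceil\log n\rceil$ with the following property. For every nonempty $Z\subseteq\{0,\dots,n-1\}$ with $|Z|\le K$, some map $\varphi:\Sigma\to Z$ satisfies $\mu_z(\varphi^{-1}(z))\ge1/2$ for all $z\in Z$.*

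*Proof.* Let $A=2\lceil\log n\rceil$. Choose independent uniform values $h_i(z)\in\{1,\dots,16K\}$ for $1\le i\le A$. Let $\mu_z$ be uniform on the $A$ pairs $(i,h_i(z))$, which we call the neighbours of $z$.

Reveal one by one the neighbours of a fixed set of $a\le K$ indices. Each repeats an earlier neighbour with conditional probability at most $1/16$. The probability of at least $aA/2$ repetitions is thus at most $2^{aA}16^{-aA/2}\le n^{-2a}$.

Since $\sum_{a\ge1}n^an^{-2a}<1$, there is an outcome in which every set of $a\le K$ indices has at least $aA/2$ neighbours. By Hall's theorem, each $z\in Z$ can be assigned $A/2$ of its neighbours, with no neighbour assigned twice. Let $\varphi$ extend this assignment. $\square$

**Definition 3 (Split set).** Fix a linear order on $V$ and a threat. A set $X$ of targets is *$H$-split from $v$* if $V$ can be partitioned into at most $H$ intervals, each of which meets $X$ in a covering set from $v$.

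If the intervals were known in advance, $H$ signals would suffice. The next lemma needs only the order.

**Lemma 3.** *For every order on $V$ and every integer $H\ge1$, there is an alarm system with at most $32kHL\lceil\log n\rceil$ signals such that the following holds. For every threat, every $v$, and every $X$ that is $H$-split from $v$, some response from $v$ has $x(t)\ge1/(2L)$ for all $t\in X$.*

*Proof.* Number the vertices $0,\dots,n-1$ in order. The *level-$j$ block* with index $z$ is $V\cap[zk^j,(z+1)k^j)$. Apply Lemma 2 with $K=kH$. When $t$ is attacked, the system chooses $j\in\{0,\dots,L-1\}$ uniformly. It reports $j$ together with a sample from $\mu_z$, where $z$ is the index of the level-$j$ block containing $t$.

Given the intervals for $X$, call a block *plain* if it lies inside one interval. All level-$0$ blocks are plain, and at each level at most $H-1$ blocks are not. Let $j(t)$ be the largest $j\le L-1$ for which the block containing $t$ is plain. Let $Z_j$ index the level-$j$ blocks of the vertices with $j(t)=j$.

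For $j<L-1$, each of these blocks lies in a non-plain block of level $j+1$, so $|Z_j|\le k(H-1)$. Also $|Z_{L-1}|\le k$.

On a signal of level $j$ with $Z_j$ nonempty, the Defender applies the map of Lemma 2 for $Z_j$. It then covers the part of $X$ in the interval containing the decoded block. An attack on $t\in X$ produces level $j(t)$ with probability $1/L$, and its block is then decoded correctly with probability at least $1/2$. $\square$

We shall use different orders for targets with different amounts of spare time. Given $v$, a set $X$ of targets and an integer $b\ge1$, put
$$X_b=\{t\in X:\ b-1\le d(t)-\omega(v,t)<kb\}.$$

**Lemma 4.** *Suppose that for each $b$ there is an order on $V$ with the following property: for every threat, every $v$ and every union $X$ of $m$ covering sets from $v$, the set $X_b$ is $H$-split from $v$. Then $G$ has an $(m,1/(4L^2))$-universal alarm system with at most $64kHL^2\lceil\log n\rceil$ signals.*

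*Proof.* The system chooses $b$ uniformly from $\{1,k,\dots,k^{2L-1}\}$. It reports $b$ and the signal of Lemma 3 for the corresponding order. The Defender uses the response for $X_b$.

Every $t\in X$ satisfies $0\le d(t)-\omega(v,t)<n^2\le k^{2L}$, so it belongs to at least one of these $2L$ sets $X_b$. Hence $x(t)\ge1/(4L^2)$, and Lemma 1 applies with $v'=v$. $\square$

### 3.3. A matching construction

The *delay* of a walk $v=u_0,u_1,\dots$ at time $i$ is $i-\omega(v,u_i)$. It never decreases. A walk that covers a target of $X_b$ has delay less than $kb$ at that moment. Conversely, a walk whose delay stays at most $b-1$ covers every target of $X_b$ that it visits.

**Theorem 2.** *For all $m\ge1$ and $k\ge2$, every $n$-vertex graph has an $(m,1/(4L^2))$-universal alarm system with $O(mk^2\sqrt n\log^3n)$ signals.*

*Proof.* We verify the hypothesis of Lemma 4 with $H=\lfloor4mk\sqrt n\rfloor$. Fix $b$.

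*The order.* Call a walk *straight* if its length exceeds the distance between its endpoints by less than $b$. By the triangle inequality, subwalks of straight walks are straight.

As long as some straight walk contains at least $\sqrt n$ unassigned vertices, assign these vertices to a new *class*, ordered by first occurrence on that walk. This creates at most $\sqrt n$ classes. The set $W$ of remaining vertices meets every straight walk in fewer than $\sqrt n$ vertices. List the classes one after another, followed by $W$ in any order. This order depends only on $G$ and $b$.

Now fix a threat, a vertex $v$, and $m$ walks from $v$ that together cover $X$.

*The remaining vertices.* Consider the initial part of one of these walks on which the delay is less than $kb$. It contains every target of $X_b$ that the walk covers. Divide it into at most $k$ subwalks according to the value of $\lfloor\text{delay}/b\rfloor$.

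Each subwalk is straight. Indeed, if it runs from time $i$ to time $i'$, then
$$i'-i-\omega(u_i,u_{i'})\le\big(i'-\omega(v,u_{i'})\big)-\big(i-\omega(v,u_i)\big)<b.$$
Therefore $|X_b\cap W|\le mk\sqrt n$. We cut $W$ into at most $mk\sqrt n$ intervals, each containing at most one target of $X_b$.

*A class.* Let $q_0,q_1,\dots$ be the straight walk defining the class, and identify each class vertex with its first position on it. Put $h(y)=\omega(v,q_y)$. Since $h$ changes by at most one at each step, both
$$f_+(y)=y-h(y)\qquad\text{and}\qquad f_-(y)=y+h(y)$$
are nondecreasing.

Call a range of positions $[y,y']$ *easy* if $f_+$ or $f_-$ increases by at most $b-1$ across it. In the first case, go to $q_y$ by a shortest path and follow the straight walk forwards. The delay at position $z$ is $f_+(z)-f_+(y)\le b-1$. In the second case, go to $q_{y'}$ and follow it backwards, with delay $f_-(y')-f_-(z)\le b-1$. Thus the targets of $X_b$ in an easy range form a covering set from $v$.

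Take one of the $m$ walks that covers some target of $X_b$ in this class. Let $y_1\le y_2$ be the extreme positions of the targets of $X_b$ that it covers in the class. If it covers $q_{y_1}$ first, then
$$h(y_1)+(y_2-y_1-b)<h(y_1)+\omega(q_{y_1},q_{y_2})\le d(q_{y_2})<h(y_2)+kb.$$
This gives $f_+(y_2)-f_+(y_1)<(k+1)b$. If it covers $q_{y_2}$ first, the same argument gives $f_-(y_2)-f_-(y_1)<(k+1)b$. In either case, $[y_1,y_2]$ is a union of at most $k+1$ consecutive easy ranges, which have at most $k+2$ boundaries.

Cut the class at these boundaries for all $m$ walks. Each of the at most $m(k+2)+1$ resulting intervals either avoids $X_b$ or lies in an easy range.

*Counting.* The total number of intervals is at most
$$mk\sqrt n+\big(m(k+2)+1\big)\sqrt n\le4mk\sqrt n.\qquad\square$$

Taking $k=2$ gives $O(m\sqrt n\log^3n)$ signals and the fraction $1/(4\lceil\log n\rceil^2)$. A larger $k$ identifies the exponent asked for in Question 1.

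**Corollary 1.** *Fix $\eta\in(0,1/2)$. Every graph has an $(m,\eta^2/64)$-universal alarm system with $O_\eta(mn^{1/2+\eta})$ signals. If $2\le m=n^{o(1)}$, there are graphs on which every $(m,\rho)$-universal system with at most $n^{1/2-\eta}$ signals has $\rho\le(1+o(1))/m$.*

*Proof.* Apply Theorem 2 with $k=\lceil n^{\eta/3}\rceil$, so that $L\le4/\eta$. Apply Theorem 1 with $\varepsilon=1/\sqrt n$ and $\delta=1/\log n$. $\square$

## 4. Universal alarms on trees

On trees, a depth-first order removes the factor $\sqrt n$, without any assumption on the deadlines.

**Theorem 3.** *For all $m\ge1$ and $k\ge2$, every $n$-vertex tree has an $(m,1/(4L^2))$-universal alarm system with $O(mk^2\log^3n)$ signals.*

*Proof.* Fix a depth-first tour of the tree and order the vertices by first occurrence. We verify the hypothesis of Lemma 4 with $H=4mk$, using this order for every $b$. We may assume that $X_b$ is nonempty.

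Of the $m$ walks covering $X$, keep those that cover a target of $X_b$, and stop each when it covers its last such target. Call the path from $v$ to that target the *trunk* of the walk. The walk uses every trunk edge at least once and each of its other edges at least twice. Its final delay is less than $kb$, so it has fewer than $kb/2$ edges outside its trunk.

Let $F$ be the union of the stopped walks and $F_0$ the union of their trunks. Erasing from the fixed tour all steps outside $F$ leaves a depth-first tour of $F$, with the same order of first occurrences. Fewer than $mkb$ of its steps lie outside $F_0$. We call these *side steps*.

The remaining steps form a depth-first tour of $F_0$. Rooted at $v$, this tree has at most $m$ leaves. Hence these steps switch at most $2m$ times between moving away from $v$ and moving towards $v$.

Break the tour of $F$ at these switches, and delete every $\lceil b/2\rceil$-th side step. This leaves at most $1+2m+2mk\le4mk$ pieces. Each piece has at most $(b-1)/2$ side steps and can be oriented so that all its other steps lead away from $v$.

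Go to the beginning of an oriented piece by a shortest path and follow it. A step towards $v$ adds $2$ to the delay, and a step away from $v$ adds nothing. The delay stays at most $b-1$, so all targets of $X_b$ on the piece are covered. Finally, the targets whose first occurrence lies in a given piece are consecutive in $X_b$. Thus $X_b$ is $4mk$-split from $v$. $\square$

**Remark 1.** Randomness in the signals is essential. Consider a star with $mM$ leaves, where $m\ge2$. A deterministic system with $M$ signals gives some $m$ leaves the same signal. Making these leaves the targets, with value and deadline $1$, gives $U(\theta,p)=1/m$ and $U_m(\theta)=1$.

## 5. Threats with slack

Section 5.1 gives a construction for threats with slack, and Section 5.2 shows when its guarantee is optimal. Section 5.3 collects our results.

### 5.1. Construction

We use the following theorem of Mendel and Naor [7, Theorem 1.1]. For $\gamma\in(0,1)$, every $N$-point metric space with metric $\omega$ has a subset of size at least $N^{1-\gamma}$ carrying an ultrametric $\Delta$ with $\omega\le\Delta\le(128/\gamma)\,\omega$.

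For an ordered vertex set $Y=\{y_1<\dots<y_r\}$, let $\operatorname{len}(Y)=\sum_{i<r}\omega(y_i,y_{i+1})$.

**Lemma 5.** *Let $\alpha=128\log n$. The vertices can be partitioned into at most $1+\log n$ ordered classes with the following property: if a subset $Y$ of one class is visited by a walk of length $B$, then $\operatorname{len}(Y)\le\alpha B$.*

*Proof.* Apply the cited theorem repeatedly with $\gamma=1/\log n$. Each application removes at least half of the remaining vertices. The balls of an ultrametric are nested or disjoint, so each class can be ordered to make all its $\Delta$-balls intervals.

For $r>0$, suppose that the equivalence relation $\Delta\le r$ divides $Y$ into $a$ parts. The ordered path through $Y$ has exactly $a-1$ steps of $\Delta$-length greater than $r$, and any path through $Y$ has at least that many. Integrating over $r$ shows that the ordered path minimizes $\Delta$-length. Visiting $Y$ in the order of the given walk has $\Delta$-length at most $\alpha B$. Since $\omega\le\Delta$, the claim follows. $\square$

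**Theorem 4.** *For all $m\ge1$, $k\ge2$ and $\varepsilon\in(0,1]$, every $n$-vertex graph has an alarm system with $O(mk\varepsilon^{-1}\log^5n)$ signals that is $(m,1/(2L))$-universal for $\varepsilon$-slack threats.*

*Proof.* Concatenate the classes of Lemma 5. Fix an $\varepsilon$-slack threat, a vertex $v'$ witnessing its slack, and a union $X$ of $m$ covering sets from any vertex $v$. By Lemmas 1 and 3, it suffices to show that $X$ is $O(m\varepsilon^{-1}\log^3n)$-split from $v'$.

*The intervals.* For $0\le j\le\lceil2\log n\rceil$, put
$$X^j=\{t\in X:d(t)\le2^j\},\qquad \beta_j=\varepsilon2^j/20.$$
Following each of the $m$ walks for at most $2^j$ turns and returning to $v$ visits $X^j$ in total length at most $2m2^j$. Hence $\operatorname{len}(X^j\cap C)\le2\alpha m2^j$ for every class $C$.

Scan $X^j\cap C$ in order, and start a new interval whenever the next step would make the current length exceed $\beta_j$. Each cut accounts for a separate stretch of length greater than $\beta_j$, so there are at most $40\alpha m/\varepsilon$ cuts. Make these cuts for all $j$ and all classes, and also cut between classes. We obtain $O(m\varepsilon^{-1}\log^3n)$ intervals $I$, each satisfying $\operatorname{len}(X^j\cap I)\le\beta_j$ for every $j$.

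*Covering an interval.* Suppose that $X\cap I$ is nonempty, and let $t_0$ be its target with the smallest deadline. Then $t_0$ belongs to every nonempty $X^j\cap I$. Go from $v'$ to $t_0$. Then, for increasing $j$, make a closed walk from $t_0$ through $X^j\cap I$ of length at most $2\beta_j$.

A target $t\in X\cap I$ with $2^{j-1}<d(t)\le2^j$ is within distance $\beta_j$ of $t_0$. It is therefore reached by time
$$\omega(v',t_0)+2\sum_{i\le j}\beta_i\le\omega(v',t)+5\beta_j\le\frac{d(t)}{1+\varepsilon}+\frac{\varepsilon\,d(t)}2\le d(t).$$
So $X\cap I$ is a covering set from $v'$. $\square$

### 5.2. The best possible fraction

Lemma 3 loses a factor $L$ by guessing a level. In general this loss cannot be avoided, even on trees with generous deadlines.

**Theorem 5.** *Let $m,M\ge2$ and $n\ge(10m)^2$. There is an $n$-vertex tree on which, for every alarm system $p$ with at most $M$ signals, some $\frac12$-slack threat satisfies $U_m(\theta)=1$ and*
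$$U(\theta,p)\le\max\left\{\frac e{\sqrt m},\ \frac{26\log M}{\log n}\right\}.$$

*Proof.* Let $h=\lfloor\log_{10m}n\rfloor-1\ge1$. Since $h\ge(h+2)/3$ and $3\log(10m)\le13\log m$, we have $h\log m\ge(\log n)/13$.

*The tree.* Take the complete $m$-ary tree of height $h$. Replace each edge between depths $j-1$ and $j$ by a path of length $w_j=(10m)^{h-j+1}$. The total length below an original vertex of depth $j\ge1$ is at most $w_j\sum_{i\ge1}10^{-i}=w_j/9$. The tree therefore has at most $(10m)^{h+1}\le n$ vertices. Pad it to $n$ vertices with pendant vertices at the root. Below, leaves, children and depths refer to the original tree.

*The threats.* For a vertex $u$ of depth $j-1$, where $1\le j\le h$, let the targets of $\theta_u$ be the leaves below $u$. Give them value $1$ and deadline $9w_j/5$.

Their distance from $u$ is at most $10w_j/9$, so the threat is $\frac12$-slack. All leaves below one child can be visited from $u$ within time $11w_j/9$, so $U_m(\theta_u)=1$. Leaves below different children are at distance at least $2w_j$. Thus a walk from any placement covers leaves below at most one child.

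*An uninformative level.* Attack a uniformly random leaf. Write it as its sequence $(Z_1,\dots,Z_h)$ of child indices, and let $\mathbf s$ be the signal. By the chain rule for mutual information, measured in nats,
$$\sum_{j=1}^hI(Z_j;\mathbf s\mid Z_1,\dots,Z_{j-1})\le\ln M.$$
Hence there are a level $j$ and a vertex $u$ of depth $j-1$ such that, conditioned on the leaf lying below $u$, we have $I(Z_j;\mathbf s)\le(\ln M)/h$.

The utility $U(\theta_u,p)$ is at most the best probability $\gamma$ of guessing $Z_j$ from $\mathbf s$ under this conditioning. If $Z_j$ and $\mathbf s$ were independent, a guess would be correct with probability $1/m$. The data-processing inequality for relative entropy gives
$$\frac{\ln M}{h}\ge\gamma\ln(\gamma m)+(1-\gamma)\ln\frac{1-\gamma}{1-1/m}\ge\gamma\ln\frac{\gamma m}{e}.$$
If $\gamma>e/\sqrt m$, the last expression is at least $\frac12\gamma\ln m$. In that case $\gamma\le2\log M/(h\log m)\le26\log M/\log n$. $\square$

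This answers Question 3 for threats with slack, in the following range.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Suppose that $0<\varepsilon\le1/2$, $m\ge\log^2n$ and $(Cm\varepsilon^{-1}\log^5n)^2\le M\le n$. Then the best $\rho$ for which every $n$-vertex graph has an $M$-signal system that is $(m,\rho)$-universal for $\varepsilon$-slack threats is $\Theta(\log M/\log n)$.*

*Proof.* For the guarantee, apply Theorem 4 with $k=\lfloor\sqrt M\rfloor$. For the converse, apply Theorem 5. The hypotheses give $n\ge(10m)^2$ when $C\ge10$, and $e/\sqrt m\le e/\log n$. $\square$

### 5.3. Summary of results

Table 1 lists our bounds.

| Graphs | Threats | Signals | Fraction $\rho$ | Theorem |
|---|---|---|---|---|
| All | All | $O(mk^2\sqrt n\log^3n)$ | at least $1/(4L^2)$ | 2 |
| All trees | All | $O(mk^2\log^3n)$ | at least $1/(4L^2)$ | 3 |
| All | $\varepsilon$-slack | $O(mk\varepsilon^{-1}\log^5n)$ | at least $1/(2L)$ | 4 |
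| Some | $\varepsilon$-slack | at most $\dfrac{c_0\delta^6\min\{\sqrt n,1/\varepsilon\}}{m^4\log^3n}$ | at most $(1+\delta)/m$ | 1 |
| Some trees | $\frac12$-slack | $M$ | at most $\max\left\{\dfrac e{\sqrt m},\dfrac{26\log M}{\log n}\right\}$ | 5 |

*Table 1: Guarantees against tailored systems with $m$ signals, under the hypotheses of the respective theorems. Here $L=\lceil\log_kn\rceil$.*

Theorems 1, 2 and 4 together give the price of tight deadlines. Let $\nu=\min\{\sqrt n,1/\varepsilon\}$ and $m>8\lceil\log n\rceil^2$. The number of signals needed on the worst graph to secure the fraction $1/(4\lceil\log n\rceil^2)$ against $\varepsilon$-slack threats lies between
$$\Omega\!\left(\frac{\nu}{m^4\log^3n}\right)\qquad\text{and}\qquad O(m\nu\log^5n).$$

## 6. Related works

The game, covering sets and the stand-still theorem are due to [1], which also uses fixed target orders to generate routes heuristically. Sensors in Stackelberg security games are compared through Blackwell's order in [6]. Signalling with few messages, for a known prior and known payoffs, is studied in [17]. Our comparison differs from both: the competing system is chosen anew for each threat, while ours stays fixed.

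Fixing a structure before the demand is known is the theme of universal routing. This line of work includes the spacefilling-curve tours of Platzman and Bartholdi [8], the universal approximations of Jia et al. [9], and the oblivious network design of Gupta, Hajiaghayi and Räcke [10]. Lemma 5 is a direct consequence of [7] in this tradition. Such results control length up to a multiplicative factor, which is not enough for the exact deadlines of Theorems 2 and 3. There we divide walks according to their delay, a device used by Friggstad and Swamy [13] under the name of regret.

Hashing for a receiver who holds side information goes back to Slepian and Wolf [11], and Lemma 2 is a standard expander form of that idea [12]. Theorem 1 borrows two further ideas. Layered graphs in which convexity forces paths to be unique appear in the lower bounds of Hesse [14] and of Coppersmith and Elkin [15]. Replacing vertices by randomly matched copies is a random lift [16]. What we add is their use to defeat all alarm systems at once, on a graph small enough to match Theorem 2.

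## 7. Conclusions and future research

An alarm system can be designed from the map alone and remain competitive against every threat, provided it has enough signals. Against tailored systems with $m$ signals, where $m\to\infty$ and $m=n^{o(1)}$, the critical exponent for a constant guarantee on all graphs is exactly $1/2$. On trees, and for threats with constant slack, $m\,\mathrm{polylog}\,n$ signals give a polylogarithmic loss.

Several questions remain open. Our bounds on the number of signals differ by factors polynomial in $m$ and $\log n$. We do not know whether the loss $L^2$ in Theorems 2 and 3 can be reduced to $L$. The threats of Theorem 1 require different placements, so a guard post known to the designer might lower the exponent. Finally, that construction relies on many crossing links, which leaves the threshold for planar sites undetermined.
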